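\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\fD}{\mathfrak D}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\title{Online detection of distributional changes\\ with indefinite kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
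\maketitle

\begin{abstract}
The power of monitors based on two-sample $U$-statistics is usually explained by the energy-type discrepancy between the pre- and post-change laws. For an indefinite kernel, such as the geodesic Gaussian kernel on a sphere, this discrepancy can vanish although the laws differ. We determine which changes the full-scan monitor of Boniece, Horv\'ath and Trapani detects when it is run with an arbitrary bounded continuous kernel on a weakly dependent series. A fixed change is missed if and only if the discrepancy is zero and the centered partial sums of the witness function stay bounded. Hence changes with zero discrepancy are typically detected, down to size $m^{-1/2}$ for a historical sample of size $m$. We obtain the limit law of the delay, including the transition from nonzero to zero discrepancy. For a weight parameter $\beta>1/2$, indefiniteness raises the worst-case delay exponent from $(1-\beta)/(2-\beta)$ to exactly $(2-2\beta)/(3-2\beta)$. As an application, under a mild condition on the dynamics, Gaussian and Laplace kernels detect every change from a fully supported law in any finite-dimensional normed space. The same holds in any compact homogeneous space at all but countably many bandwidths.
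\end{abstract}

\section{Introduction}

When the observations of a time series are shapes, subspaces, trees or networks, the distances between them may be all that a monitoring procedure can use. Kernel and energy statistics suit this situation. Their power against a change from $F$ to $F_*$ is traditionally described by one number, the discrepancy
\[
\fD_h(F,F_*)=-\iint h(x,y)\,(F_*-F)(dx)\,(F_*-F)(dy).
\]
If $h$ is positive semidefinite or of negative type, then $|\fD_h|$ is a squared distance between mean embeddings \citep{gretton,lyons}. Many natural kernels belong to neither class. The geodesic Gaussian kernel fails to be positive definite at every bandwidth on spheres, real projective spaces and Grassmannians (\citealp{dacosta}; see also \citealp{feragen}). So do the Gaussian and Laplace kernels of the $\ell_p$ norm for $2<p<\infty$ in dimension three or more \citep{koldobsky}. We call $h$ \emph{indefinite} if $\fD_h$ takes both signs. In that case $\fD_h$ also vanishes at some pairs of distinct laws.

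\citet{BHT26} recently introduced a class of $U$-statistic monitors for time series in metric spaces, in the framework of \citet{chu}. Their weights, like those of \citet{kutta} and \citet{bastian}, are designed for short delays. Their null theory admits indefinite kernels, whereas their theory under the alternative excludes them. For independent data, \citet{BHT25} allow indefinite kernels under the alternative as well, but require $m|\fD_h(F,F_*)|\to\infty$. The monitor of \citet{zhang} assumes negative type. In independence testing, \citet[Section 3]{lyons} notes that his limit theory leaves out the alternatives with vanishing distance covariance, and he characterizes the spaces in which these do not occur. We know of no analysis of what a monitor does when they do occur. This leads to our question: \emph{which changes does an indefinite kernel detect, and how quickly?}

The answer is governed by the witness function
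\[
w(x)=\int h(x,y)\,(F_*-F)(dy).
\]
We show that, up to an error of bounded expectation, the detector is a weighted CUSUM of the scalar series $w(X_j)$. On long windows this CUSUM is \emph{not} divided by $\sqrt m$. Its random fluctuations therefore raise an alarm even if its drift, which is proportional to $\fD_h$, is zero. This gives necessary and sufficient conditions for consistency against fixed and vanishing changes. It also shows that consistency can depend on the serial dependence: the same change of marginal law may be detected in one series and missed in another.

We then find the limit law of the delay. It is the law of a first passage time for a scan of two-sided Brownian motion, and it reduces to a constant when the discrepancy dominates. At $\beta=0.95$, the value recommended by \citet{BHT26}, a fixed change with zero discrepancy is typically found after a delay of order $m^{1/11}$, compared with $m^{1/21}$ for other changes. Finally, we use the criterion to justify Gaussian and Laplace kernels in spaces where they are indefinite.

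Several ingredients are borrowed. The basic expansion is that of \citet{hoeffding}. Its linear term appears in \citet{BHT25}, where it describes the fluctuation of the delay around a deterministic leading term, in the tradition of \citet{aue}. For positive definite kernels, \citet{wei} study when this term vanishes; it always does if $\fD_h=0$. Our moment bound uses the index counting of \citet{yoshihara} and \citet{doukhan}, and the dyadic treatment of the weights follows \citet{BHT26}.

Section~\ref{s:setting} describes the monitor and our assumptions. Section~\ref{s:theory} contains the results on consistency and delay, and Section~\ref{s:kernels} applies them to particular kernels. Proofs are collected in the Appendix.

\textbf{Notation.} For positive sequences, $a_m\ll b_m$ stands for $a_m/b_m\to0$, and $a_m\lesssim b_m$ for $a_m=O(b_m)$. If both $a_m\lesssim b_m$ and $b_m\lesssim a_m$, we write $a_m\asymp b_m$. Also $x_+=\max(x,0)$, $\|\cdot\|_q$ is the $L^q(\P)$ norm, and $\Rightarrow$ denotes weak convergence.

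\section{Setting and monitoring statistics}\label{s:setting}

The observations $X_1,X_2,\ldots$ lie in a separable metric space $(\cX,\rho)$, and the first $m\ge2$ of them form the historical sample. Their marginal law is $F$ up to time $N=m+k_*$ and $F_*$ afterwards. For $m\le a\le n-2$ we always write $r=n-a$, and we set
\[
\cU(a,n)=\frac2{ar}\sum_{i=1}^a\sum_{j=a+1}^nh(X_i,X_j)
-\binom a2^{-1}\!\!\sum_{1\le i<j\le a}\!\!h(X_i,X_j)
-\binom r2^{-1}\!\!\sum_{a<i<j\le n}\!\!h(X_i,X_j).
\]
Fix $0<\beta<1$. At time $n=m+k$, the full-scan detector of \citet{BHT26} can be written as
\[
\cD_m(k)=\max_{m\le a\le n-2}\omega\, r^2|\cU(a,n)|,\qquad
\omega=\omega(a,n)=\frac{a}{n^{2-\beta}r^\beta\ell_n},\qquad
\ell_n=\log^{2-\beta}\Big(e+\frac{n-m}m\Big).
\]
The alarm is raised at $\tau_m(c)=\inf\{k\ge2:\cD_m(k)>c\}$. Given horizons $M_m\le\infty$, we say that a change is \emph{detected} if $\P\{\tau_m(c)\le M_m\}\to1$ for every $c>0$, and \emph{missed} otherwise. Thus detection means consistency however small the nominal level is.

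Put $\nu=F_*-F$, let $\Delta=|\nu|(\cX)$ be its total variation norm, and abbreviate $\fD=\fD_h(F,F_*)$. Then $\fD=-\int w\,d\nu$.

\subsection{Assumptions}

The following two assumptions are in force throughout.

\begin{assumption}\label{a:h}
The kernel $h:\cX\times\cX\to\R$ is symmetric, bounded and continuous.
\end{assumption}

Let $\rho_h(x,x')=\sup_y|h(x,y)-h(x',y)|$. Dependence is measured by the coupling of \citet{hormann}.

\begin{assumption}\label{a:dep}
There are i.i.d.\ elements $\varepsilon_j$, $j\in\mathbb Z$, and measurable maps $f_0,f_1$ such that, with $X_{i,j}=f_i(\varepsilon_j,\varepsilon_{j-1},\ldots)$, we have $X_j=X_{0,j}$ for $j\le N$ and $X_j=X_{1,j}$ for $j>N$. Let $X_j^{(s)}$ be obtained from $X_j$ by replacing $\varepsilon_{j-s},\varepsilon_{j-s-1},\ldots$ with an independent copy, a separate copy being used for each $j$. Then
\[
\sup_j\E\rho_h(X_j,X_j^{(s)})\le\theta(s),\qquad \sum_{s\ge1}s^{q-1}\theta(s)<\infty,
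\]
where $\theta$ is nonincreasing and $q>\max\{2,1/(1-\beta)\}$ is an even integer.
\end{assumption}

The maps $f_0,f_1$ may depend on $m$, but $h$ and $\theta$ may not. The change is \emph{fixed} if $f_0,f_1$ do not depend on $m$. Assumption~\ref{a:dep} holds for independent data. It also holds, for every $\beta$, if $h$ is H\"older continuous and $\E[\rho(X_j,X_j^{(s)})\wedge1]$ decays geometrically. It can require faster decay than the dependence condition of \citet{BHT26}. On the other hand, we impose nothing on the eigenvalues or eigenfunctions of $h$.

\begin{example}\label{ex:zero}
Let $A$ be the integral operator on $L^2(F)$ whose kernel is $h$ centered in both arguments. Suppose that $A$ has eigenvalues $\lambda_+>0>\lambda_-$. The corresponding unit eigenfunctions $\phi_\pm$ are bounded and centered. Hence, for small $\eta>0$,
\[
dF_*=\big(1+\eta\lambda_+^{-1/2}\phi_++\eta|\lambda_-|^{-1/2}\phi_-\big)\,dF
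\]
is a probability measure. For this change $\fD=0$, while $\Var_Fw=\eta^2(\lambda_++|\lambda_-|)>0$.
\end{example}

\section{Asymptotic theory}\label{s:theory}

Let $\zeta_j=w(X_j)-\E w(X_j)$, and define $T_j$, $j\in\mathbb Z$, by $T_0=0$ and $T_j-T_{j-1}=\zeta_j$. Set
\begin{equation}\label{e:Lambda}
\Lambda(a,n)=\omega\chi\Big\{\chi\fD-2\Big(T_n-\frac naT_a\Big)\Big\},\qquad
\chi=\chi(a,n)=\min\Big\{(n-N)_+,\frac{rN}a\Big\}.
\end{equation}
Here $\chi\le r$ is the effective number of post-change observations in the comparison.

\begin{theorem}\label{t:reduction}
There is a constant $C$, depending only on $\|h\|_\infty$, $\theta$, $q$ and $\beta$, such that
\[
\E\sup_{k\ge2}\Big|\cD_m(k)-\max_{m\le a\le m+k-2}|\Lambda(a,m+k)|\Big|\le C .
\]
\end{theorem}

If $F_*=F$, then $\Lambda=0$, and the probability of ever raising an alarm is at most $C/c$. If $F_*\ne F$, the factor $\omega\chi$ is of order one when $n$ and $n-N$ are of order $m$, while the CUSUM in \eqref{e:Lambda} is usually of order $\sqrt m$.

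\subsection{Consistency}

In this subsection $k_*\asymp m$ and $m\lesssim M_m-k_*$. Open-ended monitoring is allowed.

\begin{theorem}\label{t:fixed}
A fixed change is missed if and only if $\fD=0$ and
\begin{equation}\label{e:bounded}
\sup_{b\ge1}\Big\|\sum_{j=1}^b\big\{w(X_{i,j})-\E w(X_{i,j})\big\}\Big\|_\infty<\infty,\qquad i=0,1 .
\end{equation}
In that case $\sup_m\E\sup_{k\ge2}\cD_m(k)<\infty$.
\end{theorem}

Neither the marginal laws nor the long-run variances determine whether \eqref{e:bounded} holds.

\begin{example}\label{ex:dynamics}
Take $\cX=[-2,2]\times[0,1]$, $h(x,y)=x_1y_2+x_2y_1$ and $X_j=(V_j,1\{j>N\})$, where $V_j$ is stationary and centered. Then $w(x)=x_1$ and $\fD=0$. Let $\varepsilon_j$ be fair random signs. The change is detected for $V_j=\varepsilon_j+\varepsilon_{j-1}$ and missed for $V_j=\varepsilon_j-\varepsilon_{j-1}$, although $F$ and $F_*$ are the same in both cases. Next let the signs have negative mean, let $L_j=(L_{j-1}+\varepsilon_j)_+$ be stationary, and take $V_j=L_j-L_{j-1}$. The long-run variance of $V_j$ is zero. Its partial sums are unbounded, however, so the change is detected.
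\end{example}

For most models the criterion is simpler. Say that the data have \emph{product support} if, for $i=0,1$ and every $b$, the support of $(X_{i,1},\ldots,X_{i,b})$ is the product of the marginal supports. This is true of independent data. It is also true of autoregressive and GARCH-type recursions with nonsingular volatility and fully supported innovations. Call a change \emph{visible} if $w$ is not constant on $\supp F\cup\supp F_*$.

\begin{corollary}\label{c:visible}
\begin{enumerate}[label=(\roman*)]
\item If the data have product support, a fixed change is detected if and only if it is visible.
\item Suppose the change from $F$ to $F_*$ is not visible, and let $\bar F=(F+F_*)/2$ and $0<\eta\le1/2$. Let $\cD_m$ be computed from independent data whose law changes from $\bar F$ to $\bar F+\eta\nu$. Let $\cD_m^0$ be computed from i.i.d.\ data with law $\bar F$. The two samples can be coupled so that
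\[
\limsup_{m\to\infty}\E\sup_{k\ge2}|\cD_m(k)-\cD^0_m(k)|\le C\eta^{1/q}.
\]
\end{enumerate}
\end{corollary}

Part (ii) shows that being missed is not an effect of very small nominal levels. One invisible change yields fixed changes under which the detector is arbitrarily close to its null version.

We turn to changes that depend on $m$, with $F_*\ne F$. The next condition is automatic for a fixed change, and it always holds along a subsequence.

\begin{assumption}\label{a:var}
For $i=0,1$, $\ \Delta^{-2}\sum_{j\in\mathbb Z}\Cov\big(w(X_{i,0}),w(X_{i,j})\big)\to\sigma_i^2$, where $\sigma_i\ge0$.
\end{assumption}

\begin{theorem}\label{t:vanishing}
\begin{enumerate}[label=(\roman*)]
\item For independent data, a change is detected if and only if
\[
m\big(|\fD|+\Var_Fw+\Var_{F_*}w\big)\to\infty .
\]
\item Under Assumption~\ref{a:var} with $\sigma_0+\sigma_1>0$, a change is detected if and only if $\sqrt m\,\Delta\to\infty$.
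\end{enumerate}
\end{theorem}

If $h$ is not indefinite, the Cauchy--Schwarz inequality bounds both variances by a multiple of $|\fD|$. Part (i) then reduces to the familiar condition $m|\fD|\to\infty$. In Example~\ref{ex:zero}, where $\fD=0$, it gives detection exactly when $\eta\gg m^{-1/2}$.

\subsection{Detection delays}

Let $B$ be a two-sided Brownian motion with $B(0)=0$, whose variance per unit time is $\sigma_0^2$ on $(-\infty,0]$ and $\sigma_1^2$ on $[0,\infty)$. For $\kappa\in[0,1]$ define
\begin{gather*}
\psi(u,t)=\frac{t-u_+}{(t-u)^\beta}\,\big|\kappa(t-u_+)-2(1-\kappa)\{B(t)-B(u)\}\big|,\qquad t>0,\ u<t,\\
\Xi(x)=\sup_{0<t\le x}\ \sup_{-\infty<u<t}\psi(u,t),\qquad
\mathcal T_\kappa=\inf\{x>0:\Xi(x)>1\}.
\end{gather*}
We allow the critical value to depend on $m$. Put $Y_m=\max_{2\le k\le k_*}\cD_m(k)/c_m$.

\begin{assumption}\label{a:crit}
We have $\inf_mc_m>0$ and $\liminf_m\P\{Y_m\le1\}>0$, and no subsequential limit law of $Y_m$ has an atom at $1$.
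\end{assumption}

By Theorem~\ref{t:reduction} this holds whenever $c_m\to\infty$. If the null limit in \citet[Theorem 3.1]{BHT26} applies with horizon $k_*$, it also holds for any fixed $c>0$ at which the limiting distribution function is continuous and positive.

\begin{theorem}\label{t:delay}
Let $\beta>1/2$, and let Assumptions~\ref{a:var} and \ref{a:crit} hold. Define $d_m>0$ and $\kappa_m$ by
\[
d_m^{2-\beta}|\fD|+d_m^{3/2-\beta}\Delta=c_mN^{1-\beta}\ell_N,\qquad
\kappa_m=\frac{\sqrt{d_m}\,|\fD|}{\sqrt{d_m}\,|\fD|+\Delta}.
\]
Suppose that $d_m\ll k_*$, $\kappa_m\to\kappa$ and $\kappa+\sigma_0+\sigma_1>0$. Then $0<\mathcal T_\kappa<\infty$ almost surely and, conditionally on $\tau_m(c_m)>k_*$,
\[
\frac{\tau_m(c_m)-k_*}{d_m}\Rightarrow\mathcal T_\kappa .
\]
\end{theorem}

A fixed change with $\fD\ne0$ has $\kappa=1$ and $\mathcal T_1=1$. In this case the theorem gives the exact first-order delay, for which \citet[Corollary 3.1]{BHT26} give an upper bound when the kernel is definite. A change with $\fD=0$ has $\kappa=0$. Its delay is random to first order, and by Brownian scaling $\mathcal T_0$ has the law of $\Xi(1)^{-2/(3-2\beta)}$. This law involves $\sigma_0$, so the observations just before the change help to raise the alarm.

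\begin{corollary}\label{c:rate}
Let $\beta>1/2$.
\begin{enumerate}[label=(\roman*)]
\item Let Assumption~\ref{a:var} hold with $\sigma_0+\sigma_1>0$, and suppose that
\[
\bar d_m:=\min\bigg\{\Big(\frac{N^{1-\beta}\ell_N}{|\fD|}\Big)^{1/(2-\beta)},\ \Big(\frac{N^{1-\beta}\ell_N}{\Delta}\Big)^{2/(3-2\beta)}\bigg\}\ll k_* .
\]
Then $(\tau_m(c)-k_*)_+=O_\P(\bar d_m)$ for every $c>0$.
\item Let $\cX$ be compact, the data independent and $k_*\asymp m$. Fix $F$ with full support, and suppose that every change from $F$ is visible. With $A$ as in Example~\ref{ex:zero}, put
\[
s_h=\frac{1-\beta}{2-\beta}\quad\text{if $A$ is semidefinite},\qquad s_h=\frac{2-2\beta}{3-2\beta}\quad\text{otherwise}.
\]
Then $(\tau_m(c)-k_*)_+=O_\P(m^{s_h})$ for every $c>0$ and every sequence of laws $F_*$ that stays outside a weak neighborhood of $F$. This statement is false with any smaller exponent.
\end{enumerate}
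\end{corollary}

The two exponents both tend to zero as $\beta\uparrow1$, so the short-delay property survives. At $\beta=1/2$ the second exponent equals $1/2$. The next result shows that it stays there for smaller $\beta$.

\begin{theorem}\label{t:small}
Let $\beta<1/2$, $k_*/N\to u_0\in(0,1)$ and $1\ll c_m\ll\sqrt m$. For a fixed change with $\fD=0$ and $\sigma_0>0$,
\[
\frac{2\sigma_0\Delta\,\{\tau_m(c_m)-k_*\}}{c_m\sqrt N\,\ell_N}\Rightarrow\Big(\sup_{0<u\le u_0}\frac{|B^\circ(u)|}{u^\beta}\Big)^{-1},
\]
where $B^\circ$ is a standard Brownian bridge.
\end{theorem}

\section{Choice of kernel}\label{s:kernels}

By Corollary~\ref{c:visible}, it remains to decide which changes are visible. We begin with
\[
h_z(x,y)=\exp\{-z\rho(x,y)^\gamma\},\qquad z>0,
\]
for a fixed $\gamma>0$. Call $\cX$ \emph{locally doubling} if each point has an open neighborhood $V$ and a constant $D$ such that, for all $t>0$, every subset of $V$ of diameter at most $2t$ is covered by $D$ sets of diameter at most $t$. Finite-dimensional normed spaces and Riemannian manifolds are examples.

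\begin{theorem}\label{t:radial}
Let $h=h_z$ and $F_*\ne F$.
\begin{enumerate}[label=(\roman*)]
\item If $\cX$ is a finite-dimensional normed space and $F$ has full support, the change is visible for every $z$.
\item Let $\cX$ be compact with a transitive isometry group. There is a countable set, depending only on $(\cX,\rho)$ and $\gamma$, such that for $z$ outside it every change from a fully supported $F$ is visible.
\item If $\cX$ is locally doubling, the values of $z$ for which a given change is not visible have no accumulation point in $(0,\infty)$.
\end{enumerate}
\end{theorem}

Part (ii) covers spheres, rotation groups, projective spaces and Grassmannians. Part (iii) needs no condition on the supports: if $z$ is drawn from a continuous distribution independently of the data, each fixed change is visible with probability one. The proof of (i) adapts the Fourier argument used for positive definite kernels by \citet{sriperumbudur}. The proof of (iii) compares the masses of balls, an idea that also underlies the test of \citet{pan}.

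Exceptional changes cannot be ruled out altogether. Recall that $\rho$ has \emph{strong negative type} if $\fD_\rho(F,F_*)>0$ whenever $F_*\ne F$ \citep{lyons}.

\begin{theorem}\label{t:energy}
Let $\cX$ be bounded and path-connected, and let $h=\rho$. Every change is visible if and only if $\rho$ has strong negative type. If $\rho$ is indefinite, some change between finitely supported laws is not visible.
\end{theorem}

Such changes come from degenerate distance matrices; compare \citet{baxter}. Applied to the metric $1-\exp(-\|x-y\|_4)$ on $\R^3$, the theorem shows that the support condition in Theorem~\ref{t:radial}(i) cannot be dropped. For kernels that are not metrics, however, indefiniteness is compatible with detecting every change.

\begin{example}
Let $h(x,y)=\log(2+xy)$ on $[-1,1]$, and put $\mu_j=\int y^j\,\nu(dy)$. Then
\[
w(x)=\sum_{j\ge1}\frac{(-1)^{j-1}\mu_j}{j2^j}\,x^j,\qquad \fD=\sum_{j\ge1}\frac{(-1)^j\mu_j^2}{j2^j}.
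\]
Thus $\fD<0$ for odd $\nu\neq0$ and $\fD>0$ for even $\nu\neq0$. Nevertheless every change is visible. Indeed, suppose that $w$ is constant on $\supp\nu$. If this set is infinite, then $w$ is constant by analyticity. If it consists of points $y_1,\ldots,y_n$, then $w'$ has $n-1$ zeros by Rolle's theorem. But $xw'(x)=-2\sum_i\nu(\{y_i\})/(2+xy_i)$, so $w'(x)\prod_i(2+xy_i)$ is a polynomial of degree at most $n-2$, and again $w$ is constant. In both cases all $\mu_j$ vanish, and $\nu=0$.
\end{example}

\section{Conclusion}

For indefinite kernels, the discrepancy does not decide whether a change is detected. The monitor also reacts to the fluctuations of the witness function. These suffice for consistency at the rate $m^{-1/2}$, at the price of a larger delay exponent.

Our results are limited to bounded kernels and the full scan, and the delay laws leave out $\beta=1/2$. For kernels outside the null theory of \citet{BHT26}, Theorem~\ref{t:reduction} provides only conservative critical values. We have not studied finite-sample performance.

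\appendix

\section{Preliminary lemmas}

For finite signed measures put $\langle\mu,\mu'\rangle=\iint h\,d\mu\,d\mu'$ and $Q(\mu)=\langle\mu,\mu\rangle$, so that $\fD=-Q(\nu)$. Let $F_j$ be the law of $X_j$. For an interval $I$ of integers write
\[
\xi_j=\delta_{X_j}-F_j,\qquad S_I=\sum_{j\in I}\xi_j,\qquad T_I=\langle\nu,S_I\rangle=\sum_{j\in I}\zeta_j ,
\]
and let $S_{i,j}=S_{(i,j]}$. We shall use the bounds
\begin{equation}\label{e:w}
|w(x)|\le\Delta\|h\|_\infty,\qquad |w(x)-w(x')|\le\Delta\rho_h(x,x').
\end{equation}
Constants $C$ may change from line to line and never depend on $m$.

\begin{lemma}\label{l:max}
For all intervals $I,I'$, with maxima taken over subintervals,
\[
\Big\|\max_{J\subseteq I,\,J'\subseteq I'}|\langle S_J,S_{J'}\rangle|\Big\|_q\le C\sqrt{|I||I'|},\qquad
\Big\|\max_{J\subseteq I}|T_J|\Big\|_q\le C\Delta\sqrt{|I|}.
\]
\end{lemma}

\begin{proof}
We first omit the maxima. Since $q$ is even,
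\[
\|\langle S_I,S_{I'}\rangle\|_q^q=\sum_{\mathbf i\in(I\times I')^q}\E\prod_{l=1}^q\langle\xi_{i_{2l-1}},\xi_{i_{2l}}\rangle .
\]
Each factor is bounded by $4\|h\|_\infty$. Let $s(\mathbf i)=\max_l\min_{l'\ne l}|i_l-i_{l'}|$. If $s=s(\mathbf i)\ge1$, replace every $X_i$ by $X_i^{(s)}$. This changes the expectation by at most $C\theta(s)$. After the replacement, the variable whose index attains the maximum is independent of all the others. It occurs in one argument of one factor, which is centered in that argument, so the new expectation is zero. The original term is therefore at most $C\theta(s(\mathbf i))$ in absolute value.

Next we count the tuples with $s(\mathbf i)\le s$. Join two of the $2q$ positions if their indices differ by at most $s$. Every component then has $g\ge2$ positions, and its indices lie within $2qs$ of each other. Suppose these positions range over intervals of lengths $n_1\le\cdots\le n_g$, and put $L=4qs+1$. The number of choices for the component is at most
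\[
n_1\prod_{l=2}^g\min(n_l,L)\le\sqrt{n_1n_2}\,L\prod_{l=3}^g\sqrt{n_lL}=L^{g/2}\prod_{l=1}^g\sqrt{n_l}.
\]
Multiplying over components and summing over partitions of the positions gives at most $C(s+1)^q(|I||I'|)^{q/2}$ tuples. Hence
\[
\|\langle S_I,S_{I'}\rangle\|_q^q\le C(|I||I'|)^{q/2}\Big(1+\sum_{v\ge0}2^{vq}\theta(2^v)\Big)\le C(|I||I'|)^{q/2}.
\]
The same argument with $q$ indices, together with \eqref{e:w}, gives $\|T_I\|_q\le C\Delta\sqrt{|I|}$.

For the maxima, enlarge $I,I'$ to lengths $2^v,2^{v'}$. Each subinterval is a disjoint union of dyadic subintervals, at most two of each length. Since $q>2$, the first norm in the lemma is at most
\[
C\sum_{l\le v}\sum_{l'\le v'}\big(2^{v-l}2^{v'-l'}\big)^{1/q}2^{(l+l')/2}\le C2^{(v+v')/2}.
\]
The second norm is bounded in the same way.
\end{proof}

Define $\cR(a,n)=\omega r^2\cU(a,n)-\Lambda(a,n)$. Let $\bar\cR(n')$ be the maximum of $|\cR(a,n)|$ over all pairs with $m\le a\le n-2$ and $n\le n'$, an empty maximum being zero.

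\begin{lemma}\label{l:rem}
\begin{enumerate}[label=(\roman*)]
\item $\E\sup_{a,n}|\cR(a,n)|\le C$.
\item If $m\le N'<N''$ and $N''/N'\to1$ as $m\to\infty$, then
\[
\bar\cR(N'')-\bar\cR(N')=o_\P(1),\qquad \max_{a\ge N',\ n\le N''}|\cR(a,n)|=o_\P(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\widehat F_{i,j}$ be the empirical law of $X_{i+1},\ldots,X_j$, and put $v_{i,j}=\int h(x,x)\widehat F_{i,j}(dx)-Q(\widehat F_{i,j})$. Then $|v_{i,j}|\le2\|h\|_\infty$. Adding and subtracting the diagonal terms gives
\[
\cU(a,n)=-Q(\widehat F_{a,n}-\widehat F_{0,a})+\frac{v_{0,a}}{a-1}+\frac{v_{a,n}}{r-1}.
\]
We have $r(\widehat F_{a,n}-\widehat F_{0,a})=\chi\nu+Z$, where $Z=S_{a,n}-(r/a)S_{0,a}$ and $\langle\nu,Z\rangle=T_n-(n/a)T_a$. The terms that involve $\nu$ make up $\Lambda$. In $Q(Z)$ we substitute $2\langle S_{0,a},S_{a,n}\rangle=Q(S_{0,n})-Q(S_{0,a})-Q(S_{a,n})$ and obtain
\begin{equation}\label{e:R}
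\cR(a,n)=\frac{(r/n)^{1-\beta}}{\ell_n}\bigg[\frac{ar}n\Big(\frac{v_{0,a}}{a-1}+\frac{v_{a,n}}{r-1}\Big)-\frac{Q(S_{0,a})}a-\frac{Q(S_{a,n})}r+\frac{Q(S_{0,n})}n\bigg].
\end{equation}
The first term in the brackets is bounded by $4\|h\|_\infty$. For $0<\delta\le1$ let
\[
H_n(\delta)=n^{\beta-1}\max\big\{|Q(S_J)|/|J|^\beta:\ J\subseteq(0,n]\text{ an interval},\ 1\le|J|\le\delta n\big\},\qquad H_n=H_n(1).
\]
Each $J$ with $2^l\le|J|<2^{l+1}$ lies in one of $\lceil n2^{-l}\rceil$ fixed intervals of length $3\cdot2^l$. Since $1-\beta-1/q>0$, Lemma~\ref{l:max} yields
\begin{equation}\label{e:H}
\E H_n(\delta)\le Cn^{\beta-1}\sum_{2^l\le\delta n}(n2^{-l})^{1/q}2^{l(1-\beta)}\le C\delta^{1-\beta-1/q}.
\end{equation}
By \eqref{e:R} and $1\le\ell_a\le\ell_n$, we have $|\cR(a,n)|\le4\|h\|_\infty+3\sup_{j\ge m}H_j/\ell_j$. For $2^vm\le j\le2^{v+1}m$ we have $H_j\le2H_{2^{v+1}m}$ and $1/\ell_j\le C(1+v)^{\beta-2}$. Summing over $v\ge0$ proves (i).

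For (ii), fix $\delta\le1/4$ and consider pairs with $N'<n\le N''$. If $r\le\delta N''$, then $a\ge N''/2$ for large $m$, and \eqref{e:R} gives
\[
|\cR(a,n)|\le C\delta^{1-\beta}(1+H_{N''})+2H_{N''}(\delta).
\]
By \eqref{e:H}, the right side has expectation at most $C\delta^{1-\beta-1/q}$. As $\delta$ is arbitrary, this proves the second claim.

If $r>\delta N''$, then $(a,N')$ is an admissible pair for large $m$, and we compare \eqref{e:R} at $(a,n)$ and $(a,N')$. Uniformly in such pairs, the ratios of the deterministic coefficients tend to one and $v_{a,n}-v_{a,N'}\to0$. Each term is uniformly $O_\P(1)$ by the proof of (i). Moreover, by Lemma~\ref{l:max}, uniformly in $0\le i<N'$,
\[
Q(S_{i,n})-Q(S_{i,N'})=2\langle S_{i,N'},S_{N',n}\rangle+Q(S_{N',n})=O_\P\big(\sqrt{N''(N''-N')}\big)=o_\P(N'').
\]
Thus $\cR(a,n)-\cR(a,N')=o_\P(1)$ uniformly in these pairs. Letting $\delta\downarrow0$ proves the first claim.
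\end{proof}

\begin{lemma}\label{l:fclt}
Let Assumption~\ref{a:var} hold and let $d=d(m)\to\infty$. Then
\[
B_m(t):=\frac{T_{N+\lfloor td\rfloor}-T_N}{\Delta\sqrt d}\Rightarrow B(t)
\]
in the uniform topology on each compact interval.
\end{lemma}

\begin{proof}
Tightness follows from Lemma~\ref{l:max}, because $q>2$ and the jumps are $O(d^{-1/2})$. Let $\zeta_j^{(s)}=w(X_j^{(s)})-\E w(X_j)$. By \eqref{e:w}, $\E|\zeta_j-\zeta_j^{(s)}|\le\Delta\theta(s)$. For $l\ge1$, the variable $\zeta_{i+l}^{(l)}$ is independent of $(\zeta_i,\zeta_i^{(s)})$. Hence $|\Cov(\zeta_i,\zeta_{i+l})|\le C\Delta^2\theta(l)$. Since $\sum l\theta(l)<\infty$, the covariances of $B_m$ converge to those of $B$.

For $l\ge s$, the variable $\zeta_{i+l}^{(s)}$ is also independent of $(\zeta_i,\zeta_i^{(s)})$. So the covariances of the sequence $\zeta_j-\zeta_j^{(s)}$ at lag $l\ge0$ are bounded by $C\Delta^2\theta(l\vee s)$. Consider a fixed linear combination of values of $B_m$. Replacing $\zeta_j$ by $\zeta_j^{(s)}$ in it causes a mean square error of at most $C\{s\theta(s)+\sum_{l>s}\theta(l)\}$, uniformly in $m$. The new combination is a normalized sum of a bounded $s$-dependent array. It has a centered normal limit, possibly degenerate, along any subsequence on which its variance converges \citep{berk}. Letting $s\to\infty$ gives convergence of the finite-dimensional laws.
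\end{proof}

\section{Proofs for Section~\ref{s:theory}}

\begin{proof}[Proof of Theorem~\ref{t:reduction}]
The difference is at most $\sup_{a,n}|\cR(a,n)|$, so Lemma~\ref{l:rem}(i) applies.
\end{proof}

\subsection{Proofs of the consistency results}

Since $\chi\le r\min(1,N/a)$, we have $\omega\chi\le N/n$. Therefore
\begin{equation}\label{e:upper}
\sup_{a,n}|\Lambda(a,n)|\le N|\fD|+4N\sup_{n\ge m}|T_n|/n .
\end{equation}
For a lower bound, choose $\delta>0$ such that $2\delta m\le M_m-k_*$ for large $m$, and put $G(a,n)=T_n-(n/a)T_a$. There is $c_0>0$ such that
\begin{equation}\label{e:lower}
|\Lambda(a,n)|\ge c_0\big|(n-N)\fD-2G(a,n)\big|\qquad\text{for } m\le a\le N,\ \ \delta m\le n-N\le2\delta m .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
If $\fD=0$ and \eqref{e:bounded} holds, then $|T_n|$ is bounded by a constant. So is the right side of \eqref{e:upper}. Theorem~\ref{t:reduction} gives the last assertion, and the change is missed by Markov's inequality.

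For the converse it suffices to show that the maximum of the right side of \eqref{e:lower} diverges in probability. By Lemma~\ref{l:max}, $\max_{n\le N+2\delta m}|T_n|=O_\P(\sqrt m)$. This settles the case $\fD\ne0$.

Suppose that $\fD=0$ and that \eqref{e:bounded} fails in regime $i$. Given $K$, choose $b$ such that a sum of $b$ consecutive $\zeta_j$ from that regime exceeds $K$ in absolute value with positive probability. Bernoulli shifts are ergodic. So, with probability tending to one, such a block occurs within $(m,N]$ if $i=0$, and within $(N+\lceil\delta m\rceil,N+2\delta m]$ if $i=1$. Now
\begin{align*}
G(a,n)-G(a+b,n)&=\frac n{a+b}\Big(T_{a+b}-T_a-\frac baT_a\Big),\\
G(a,n+b)-G(a,n)&=T_{n+b}-T_n-\frac baT_a ,
\end{align*}
and $\max_{m\le a\le N}|T_a|/a=o_\P(1)$. Hence $\max|G|\ge K/3$ on the range in \eqref{e:lower}, with probability tending to one. Since $K$ is arbitrary, the change is detected.
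\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:visible}]
(i) Suppose $w$ is not constant on the marginal support of regime $i$. Then it exceeds its mean by some $\eta>0$ on an open set that meets this support. Any $b$ consecutive observations lie in that set with positive probability, so \eqref{e:bounded} fails. Thus \eqref{e:bounded} holds exactly when $w$ is constant on each of the two supports. In that case $\fD$ is the difference of the two constants.

(ii) Take independent pairs $(X_j,X_j^0)$ with $\P\{X_j\ne X_j^0\}\le\eta$, and mark the quantities of the second sample by a superscript $0$. Both samples have $\Lambda=0$, so we need only compare the two versions of \eqref{e:R}. We have
\[
Q(S_J)-Q(S_J^0)=\langle S_J-S_J^0,S_J+S_J^0\rangle .
\]
Expand the $q$th moment of $\langle S_I-S_I^0,S_{I'}+S^0_{I'}\rangle$ as in Lemma~\ref{l:max}. Terms with an unrepeated index vanish. Every other term is at most $C\eta$, because the total variation norm of $\xi_i-\xi_i^0$ has expectation at most $4\eta$. So Lemma~\ref{l:max} and \eqref{e:H} hold for these differences with the extra factor $\eta^{1/q}$, and the $Q$ terms contribute at most $C\eta^{1/q}$.

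Let $n_{i,j}$ count the disagreements between the samples in $(i,j]$. Then $|v_{i,j}-v_{i,j}^0|\le Cn_{i,j}/(j-i)$. Also $(r/n)^{1-\beta}n_{a,n}/r\le(n_{a,n}/n)^{1-\beta}$. So the $v$ terms contribute at most $C\sup_{n\ge m}(n_{0,n}/n)^{1-\beta}$. By the strong law of large numbers, the expectation of this has upper limit at most $C\eta^{1-\beta}\le C\eta^{1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:vanishing}]
Put $\varsigma^2=\Var_Fw+\Var_{F_*}w$ in (i), and $\varsigma=\Delta$ in (ii). Since $|\fD|\le\Delta^2\|h\|_\infty$, both conditions say that $m(|\fD|+\varsigma^2)\to\infty$.

By Doob's inequality in (i) and Lemma~\ref{l:max} in (ii), $\E\max_{1\le j\le n}|T_j|\le C\varsigma\sqrt n$. Summing over dyadic ranges of $n$, we see that the right side of \eqref{e:upper} has expectation at most $C(m|\fD|+\sqrt m\,\varsigma)$. If this is bounded along a subsequence, the change is missed.

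Conversely, use \eqref{e:lower} with $a=N$ and $r=\lceil\delta m\rceil$, so that $G=T_n-T_N-(r/N)T_N$. It suffices to argue along subsequences. If $m\varsigma^2$ is bounded, then $G=O_\P(1)$ and $r|\fD|\to\infty$. If $m\varsigma^2\to\infty$, then $G/(\varsigma\sqrt m)$ has a nondegenerate normal limit along a further subsequence. In (i) this follows from Lindeberg's theorem, since the summands are bounded and $\Var G\asymp m\varsigma^2$. In (ii) it follows from Lemma~\ref{l:fclt} with $d=m$. Hence $\sup_y\P\{|G-y|\le K\}\to0$ for every $K$. In both cases $|r\fD-2G|$ diverges in probability.
\end{proof}

\subsection{Proofs of the delay results}

We use \eqref{e:Lambda} in the form
\begin{equation}\label{e:Lambda2}
\Lambda(a,n)=\frac{\chi}{n^{1-\beta}r^\beta\ell_n}\Big\{\frac an\chi\fD-2\Big(T_n-T_a-\frac rnT_n\Big)\Big\},
\end{equation}
and recall that $\Lambda(a,n)=0$ for $n\le N$.

\begin{proof}[Proof of Theorem~\ref{t:delay}]
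Replacing $h$ by $-h$ does not alter the detector, so assume $\fD\ge0$. Write $d=d_m$. Since $\fD$ and $\Delta$ are bounded, $d\to\infty$. Fix $x>0$ and $K\ge1$, and put $N'=\lfloor N-(K+1)d\rfloor$ and $N''=\lfloor N+xd\rfloor$. Then $N'\ge m$ for large $m$, and $N''/N'\to1$.

\emph{Step 1: the main term.} Write $n=N+td$ and $a=N+ud$, with $0<t\le x$. By \eqref{e:Lambda2} and the definition of $d$, uniformly in these pairs,
\begin{equation}\label{e:scaled}
\frac{\Lambda(a,n)}{c_m}=(1+o(1))\frac{\chi/d}{(t-u)^\beta}\bigg[\kappa_m\frac an\frac\chi d-2(1-\kappa_m)\Big\{B_m(t)-B_m(u)-\frac rn\frac{T_n}{\Delta\sqrt d}\Big\}\bigg].
\end{equation}
Since $\chi\le xd$ and $r\le n$, the contribution of the last term is at most
\[
Cd^{\beta-1/2}N^{-\beta}\max_{1\le n\le N''}|T_n|/\Delta=O_\P\big((d/N)^{\beta-1/2}\big)=o_\P(1).
\]
Call a pair with $n\le N''$ \emph{far} if $a<N-Kd$, and \emph{near} otherwise. On far pairs, the rest of \eqref{e:scaled} is bounded by
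\[
W_{m,K}=CK^{-\beta}\Big(1+\sup_{0\le t\le x}|B_m(t)|\Big)+C\sup_{u<-K}\frac{|B_m(u)|}{|u|^\beta},
\]
where $C$ depends on $x$ but not on $K$. Applying Lemma~\ref{l:max} on the ranges $2^lK\le-u\le2^{l+1}K$ gives $\E W_{m,K}\le CK^{1/2-\beta}$.

On near pairs with $n>N$, we have $a/n\to1$ and $\chi/d=(1+o(1))(t-u_+)$ uniformly. The factor $(t-u_+)/(t-u)^\beta$ is at most $(t-u_+)^{1-\beta}$, so it extends continuously to the closure of the range of $(u,t)$. By Lemma~\ref{l:fclt} and the continuous mapping theorem,
\[
\Xi_{m,K}:=\max_{\rm near}\frac{|\Lambda(a,n)|}{c_m}\ \Rightarrow\ \Xi_K(x):=\sup_{0<t\le x}\ \sup_{-K\le u<t}\psi(u,t).
\]

\emph{Step 2: the remainder.} Let $Y_m'=\bar\cR(N')/c_m$, and note that $Y_m=\bar\cR(N)/c_m$. All pairs with $n\le N'$ are far. By Lemma~\ref{l:rem}(ii), both $Y_m$ and $\max_{\rm far}|\cR|/c_m$ equal $Y_m'+o_\P(1)$, and $\max_{\rm near}|\cR|=o_\P(1)$. Together with Step 1, this gives
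\begin{equation}\label{e:split}
\Big|\max_{k\le k_*+xd}\frac{\cD_m(k)}{c_m}-Y'_m\vee\Xi_{m,K}\Big|\le W_{m,K}+o_\P(1).
\end{equation}
The variable $Y_m'$ is a function of $\varepsilon_j$, $j\le N'$. In the definition of $B_m$ on $[-K,x]$, replace each $X_j$ by $X_j^{(\lfloor d\rfloor)}$. The resulting process is independent of $Y'_m$. Its expected uniform distance from $B_m$ is $O(\sqrt d\,\theta(\lfloor d\rfloor))=o(1)$. Hence $Y'_m$ and $\Xi_{m,K}$ are asymptotically independent.

The sequence $Y_m$ is tight by Lemma~\ref{l:rem}(i). Take a subsequence along which $Y_m\Rightarrow Y$. Let $m\to\infty$ and then $K\to\infty$ in \eqref{e:split}. Since $\Xi_K(x)\uparrow\Xi(x)$, we obtain
\[
\max_{k\le k_*+xd}\cD_m(k)/c_m\Rightarrow Y\vee\Xi(x),
\]
with $Y$ and $\Xi(x)$ independent. By Assumption~\ref{a:crit}, whenever $\P\{\Xi(x)=1\}=0$,
\begin{equation}\label{e:conv}
\P\{\tau_m(c_m)>k_*+xd\mid\tau_m(c_m)>k_*\}\to\P\{\Xi(x)\le1\}.
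\end{equation}
The limit does not depend on the subsequence. It lies between $\P\{\mathcal T_\kappa>x\}$ and $\P\{\mathcal T_\kappa\ge x\}$.

\emph{Step 3: the limit variable.} Consider the separable Banach space of continuous functions $b$ on $(-\infty,x]$ with $b(u)=o(|u|^\beta)$, normed by $\sup_u|b(u)|/(1+|u|)^\beta$. As $\beta>1/2$, $B$ is a Gaussian element of this space, and $\Xi(x)$ is a continuous convex function of $B$. Gaussian measures are log-concave \citep{borell}. So the distribution function of $\Xi(x)$ is log-concave, and its only possible jump is at the essential infimum $y_0(x)$.

If $(1-\kappa)\sigma_1>0$, the path $b(u)=\kappa u_+/\{2(1-\kappa)\}$ belongs to the Cameron--Martin space of $B$, hence to its support. For this path $\psi=0$, so $y_0(x)=0$. If $(1-\kappa)\sigma_1=0$, then $\Xi(x)\ge\psi(0,x)=\kappa x^{2-\beta}$, with equality at the zero path, so $y_0(x)=\kappa x^{2-\beta}$. Thus \eqref{e:conv} holds for all $x>0$ with at most one exception, which proves the convergence.

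Finally, $\Xi(x)=O(x^{1-\beta})$ almost surely as $x\downarrow0$, so $\mathcal T_\kappa>0$. Since $\kappa+\sigma_0+\sigma_1>0$, we have $\psi(-t,t)\to\infty$ in probability as $t\to\infty$, so $\mathcal T_\kappa<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rate}]
(i) By passing to subsequences, we may assume below that $\kappa_m$ converges. For $c_m\ge2$ we have $\bar d_m\le d_m\le c_m^2\bar d_m$. Given any $b_m\to\infty$, choose $c_m\to\infty$ with $c_m^2\ll b_m$ and $c_m^2\bar d_m\ll k_*$. Since $\tau_m(c)\le\tau_m(c_m)$ for large $m$, Theorem~\ref{t:delay} gives $(\tau_m(c)-k_*)_+=o_\P(b_m\bar d_m)$. As $b_m$ is arbitrary, the claim follows.

(ii) Along subsequences, $F_*$ converges weakly to some $F_\infty\ne F$. Then $w$ converges uniformly to the witness $w_\infty$ of $\nu_\infty=F_\infty-F$, which is not constant. So $\Var_Fw$ and $\Delta$ stay away from zero, and Assumption~\ref{a:var} holds along a further subsequence with $\sigma_0>0$. Part (i) gives the bound with exponent $(2-2\beta)/(3-2\beta)$.

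If $A$ is semidefinite, continuity of $h$ and the full support of $F$ make $Q$ semidefinite on all signed measures of mass zero. Then $Q(\nu_\infty)=0$ would imply $\langle\nu_\infty,\delta_x-\delta_y\rangle=0$ for all $x,y$, by the Cauchy--Schwarz inequality, and $w_\infty$ would be constant. So $|\fD|$ stays away from zero, and (i) gives the exponent $(1-\beta)/(2-\beta)$.

For sharpness, take any fixed change in the semidefinite case, and that of Example~\ref{ex:zero} otherwise. Then $\bar d_m\asymp m^{s_h}$. Suppose a smaller exponent were valid for every $c$. A diagonal argument would give $(\tau_m(c_m)-k_*)_+=o_\P(\bar d_m)$ for $c_m\to\infty$ slowly enough. This contradicts Theorem~\ref{t:delay}, because $\mathcal T_\kappa>0$ and $\P\{\tau_m(c_m)>k_*\}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:small}]
Let $d=c_m\sqrt N\ell_N/(2\sigma_0\Delta)$, so that $d\ll N$. Since $c_m\to\infty$, Lemma~\ref{l:rem}(i) shows that $\cR/c_m$ is negligible. For $N<n\le N+xd$, \eqref{e:Lambda2} gives
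\[
\frac{|\Lambda(a,n)|}{c_m}=(1+o(1))\,\frac\chi d\cdot\frac{|T_n-T_a-(r/n)T_n|}{\sigma_0\Delta\sqrt N\,(r/N)^\beta}.
\]
We have $\chi r^{-\beta}\le xd\,(r\vee xd)^{-\beta}$, and $r\vee xd\le2^l$ implies $a,n\in[N-2^l,N+2^l]$. Apply Lemma~\ref{l:max} on these intervals and sum over $2^l\le2\delta N$. For large $m$, the maximum of the display over $r\le\delta N$ then has expectation at most $C\delta^{1/2-\beta}$. For $r>\delta N$ we have $\chi=n-N$ eventually, and we apply Lemma~\ref{l:fclt} with time scale $N$. Letting $\delta\downarrow0$ yields
\[
\max_{k\le k_*+xd}\cD_m(k)/c_m\Rightarrow x\sup_{0<u\le u_0}|B^\circ(u)|/u^\beta\qquad\text{for every }x>0 .
\]
The left side is at most $1$ exactly when $\tau_m(c_m)>k_*+xd$, and the theorem follows.
\end{proof}

\section{Proofs for Section~\ref{s:kernels}}

\begin{proof}[Proof of Theorem~\ref{t:radial}]
(i) Identify $\cX$ with $\R^p$ and let $g_z(x)=\exp(-z\|x\|^\gamma)$. The function $w=g_z*\nu$ vanishes at infinity. If it is constant, it is therefore zero, and $\widehat g_z\widehat\nu=0$. For $y\ne0$, the map $s\mapsto\widehat g_z(sy)=s^{-p}\,\widehat g_{zs^{-\gamma}}(y)$ is real analytic on $(0,\infty)$ and positive for small $s$. So $\widehat g_z\ne0$ on a dense set. As $\widehat\nu$ is continuous, $\nu=0$.

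(ii) Let $\pi$ be the invariant probability measure, and put $K_zf(x)=\int h_z(x,y)f(y)\pi(dy)$. By the Peter--Weyl theorem, the isotypic subspaces $E_1,E_2,\ldots$ of $C(\cX)$ under the isometry group are finite-dimensional and span a dense subspace. The operator $K_z$ commutes with the group, so it preserves each $E_i$. The function $K_z1$ is a positive constant, and $K_zf/K_z1\to f$ uniformly as $z\to\infty$. Hence the analytic function $z\mapsto\det(K_z|_{E_i})$ is not identically zero. Exclude the countably many zeros of these functions.

Suppose that $w$ is constant. Then $w=\int w\,d\pi=\int K_z1\,d\nu=0$. So $\int K_zf\,d\nu=\int fw\,d\pi=0$ for all $f\in E_i$. Since $K_zE_i=E_i$ for every $i$, we get $\nu=0$.

(iii) Let $\mu=F+F_*$, $S=\supp\mu$ and $f=d\nu/d\mu$. As a function of $z$, $w(x)$ is the Laplace transform of the image of $\nu$ under $y\mapsto\rho(x,y)^\gamma$. Suppose that the exceptional values of $z$ accumulate. By analyticity and uniqueness of Laplace transforms, this image is then the same for all $x\in S$. In particular, for closed balls $\mathbb B(x,t)$, the mass $\nu(\mathbb B(x,t))$ does not depend on $x\in S$. So for no $t>0$ does
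\[
P_tf(x)=\frac1{\mu(\mathbb B(x,t))}\int_{\mathbb B(x,t)}f\,d\mu
\]
take both signs on $S$.

We now use a known bound for averaging operators \citep{aldaz}. Let $V$ and $D$ be as in the definition of a locally doubling space. Cover $V\cap\mathbb B(y,t)$ by $D$ closed sets of diameter at most $t$. Each of them lies in $\mathbb B(x,t)$ for any of its points $x$. Hence $\int_{V\cap\mathbb B(y,t)}\mu(\mathbb B(x,t))^{-1}\mu(dx)\le D$. By Fubini's theorem, $\int_V|P_tg|\,d\mu\le D\int|g|\,d\mu$ for $g\in L^1(\mu)$. Approximating $f$ by bounded continuous functions, we find that $P_tf\to f$ in $L^1(V,\mu)$ as $t\downarrow0$.

Countably many such sets $V$ cover $\cX$, and $\nu\ne0$ has mass zero. So $\{f>0\}$ has positive measure in one of them, and $\{f<0\}$ has positive measure in one of them. Thus $P_tf$ takes both signs on $S$ for small $t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:energy}]
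If $\rho$ has strong negative type, then $\int w\,d\nu\ne0$, so every change is visible. Suppose next that $Q\le0$ on measures of mass zero but $Q(\nu)=0$ for some $\nu=F_*-F\ne0$. Then $w$ is constant by the Cauchy--Schwarz inequality.

In the remaining case $\rho$ is indefinite. By weak approximation, $Q$ is positive at some measure of mass zero on a finite set $S$. Let $n=|S|$.

There is also an $n$-point set $S'$ on which $Q$ is negative definite for measures of mass zero. Since $\cX$ has no isolated points, we can choose $x_0,\ldots,x_{n-1}$ such that $t_i=\rho(x_i,x_0)>0$ satisfies $t_{i+1}\le t_i/n^2$ for $i\ge1$. By the triangle inequality,
\[
-\langle\delta_{x_i}-\delta_{x_0},\delta_{x_j}-\delta_{x_0}\rangle=t_i+t_j-\rho(x_i,x_j)\in[0,2(t_i\wedge t_j)].
\]
After division by $2\sqrt{t_it_j}$, this matrix has unit diagonal and off-diagonal entries in $[0,1/n]$. It is therefore positive definite.

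We can move $S$ continuously to $S'$ through $n$-point sets. Take $x\in S\setminus S'$, $y\in S'\setminus S$, and an arc from $x$ to $y$. Slide the last point of $S$ on this arc to $y$, then slide the preceding one to the vacated place, and so on. This replaces $x$ by $y$ without collisions, and the step can be repeated.

Along the resulting path, the matrix of $Q$ on measures of mass zero varies continuously. Its largest eigenvalue changes sign, so the matrix is singular at some set $S''$. A null vector is a nonzero measure of mass zero on $S''$ whose witness is constant on $S''$. Its normalized negative and positive parts are the required $F$ and $F_*$.
\end{proof}

\end{document}
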